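# The cost of testing intersections: approximating enrichment P-values for many urns with unequal categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples are drawn independently and without replacement from $N$ urns, each holding arbitrary numbers of balls in each category. The enrichment $P$-value is the probability that at least $v$ categories appear in every sample. Exact recursion takes time $L^{O(N)}$, where $L$ is the total number of balls, and simulation needs about $1/P$ trials. Assuming that every urn holds at least $2v$ balls, I give a randomized algorithm that achieves relative error $\varepsilon$ in time polynomial in $L$, $1/\varepsilon$ and $\min(\kappa,2^N)$. Here $1/\kappa$ is the geometric mean of the $v$ largest probabilities that a single category appears in every sample. In particular, $P$-values as small as $L^{-O(v)}$ take polynomial time for any number of urns. Under the randomized Gap Exponential Time Hypothesis, the dependence on both $\kappa$ and $2^N$ is optimal up to the constant in the exponent, even when each category has only one or two balls per urn. The proof rests on an approximate convexity inequality for a single urn.

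## 1 Introduction

Comparisons between species, tissues or experiments often end with a count of the gene families that are represented in every one of several gene lists. To decide whether this count is surprising, we need the upper tail of its null distribution. The tail probability is often tiny, and when such probabilities are used to rank or cluster traits, it is their relative accuracy that matters.

Kalinka [1] modelled the lists as samples from separate urns, with families as categories. For two urns containing one ball in each of $n$ categories, and samples of sizes $a$ and $b$, the intersection size $X$ is hypergeometric:
$$\mathbb P(X=v)=\binom av\binom{n-a}{b-v}\Big/\binom nb .$$
He obtained the distribution for $N$ such urns, and a triple sum for two urns of which one contains duplicates. He left open the treatment of several urns with variable numbers of balls per category.

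The case of one ball per category is now well understood, both asymptotically [2] and exactly [3, 4]. For unequal categories there are normal approximations, such as the local limit theorem of Hwang and Janson for one sample with replacement [5] and the theory of generalized urn models [6]. For the general problem with guaranteed relative error, I know of only two methods. A recursion that tracks all $N$ sample sizes takes time $L^{O(N)}$, and simulation needs about $1/P$ trials.

Suppose then that urn $j$ contains $M_j$ balls, of which $m_{ij}\ge1$ belong to category $i\in\{1,\dots,n\}$. It may also contain balls of other categories, which are absent from some urn and cannot contribute to the intersection. We draw $a_j$ balls from urn $j$. Let $I$ be the set of categories present in all samples, and put
$$X=|I|,\qquad P=\mathbb P(X\ge v),\qquad L=\sum_jM_j .$$
The $P$-value is $0$ or $1$ unless $1\le v\le\min(n,a_1,\dots,a_N)$, so I restrict attention to that range. I also assume that
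$$v\le M_j/2\quad\text{for every }j. \tag{1}$$
Let $1/\kappa$ be the geometric mean of the $v$ largest of the numbers $\mathbb P(i\in I)$, and set
$$K=L\min(\kappa,2^N).$$
These quantities are easy to calculate. With one ball per category, $\kappa=n/\mathbb E X$.

Throughout, $c$, $C$ and the constants implied by $O$, $\lesssim$ and $\asymp$ are positive and absolute. In particular, they do not depend on $N$.

**Theorem 1.** *There is a randomized algorithm which, given urns satisfying (1) and $0<\varepsilon<1$, runs in time $O((K/\varepsilon)^C)$ and returns $\hat P$ such that $|\hat P-P|\le\varepsilon P$ with probability at least $3/4$.*

We will see that $\kappa\le nP^{-1/v}$. Thus the cost $1/P$ of simulation is replaced by a polynomial in $L$ and the $v$th root of $1/P$. Likewise, the cost $L^{O(N)}$ of recursion is replaced by $2^{O(N)}L^{O(1)}$, however small $P$ is. The algorithm works because factorial moments nearly determine the enrichment tail.

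**Theorem 2.** *Let $Z_k=\mathbb E\binom Xk$. Under (1),*
$$P\le\min_{0\le k\le v}Z_k\Big/\binom vk\le K^CP .$$

The left inequality is the familiar factorial moment bound [7]. The new content is the right one. The running time in Theorem 1 cannot be substantially improved.

**Theorem 3.** *Consider estimating $P$ within a factor $2$, with probability $3/4$, for urns satisfying (1) in which every category has one or two balls.*

1. *There is no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Under randomized Gap-ETH (stated in Section 4), there is $c>0$ such that no algorithm runs in time $L^{O(1)}2^{cN}$ or in time $L^{O(1)}\kappa^c$.*
3. *Under the same hypothesis, if $F(L)\to\infty$, there is no polynomial-time algorithm for the inputs with $\kappa\le L^{F(L)}$.*

The closest work in method is that of Koehler, Lee and Risteski [8]. They handle Ising models with a convex quadratic energy at a cost exponential in its trace. Our energy is not quadratic, and we must also reach a prescribed value of $X$. I borrow the device of routing two configurations against each other from Jerrum and Sinclair [9], and the final estimator generalizes that of Karp and Luby [10]. The lower bound uses the idea, due to Charikar, Newman and Nikolov [11], of combining many small violated constraints into discrepancies of square-root size.

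I first prove a convexity inequality for one urn, with an error small enough to be summed over any number of urns. I then deduce Theorems 2 and 1. The last two sections treat lower bounds and depletion.

## 2 Drawing from a single urn

Fix an urn with $M$ balls and multiplicities $m_i$. We draw $a$ balls and *leave* $r=M-a$. A set of categories is *hit* if each of its members appears in the sample. Write
$$\rho(T)=\mathbb P(T\text{ is hit}),\qquad f(T)=-\log\rho(T),\qquad \pi_i=1-\rho(\{i\})=\frac{(r)_{m_i}}{(M)_{m_i}},$$
where $(x)_m$ is the falling factorial. I call $f(T)$ the *cost* of $T$. If $|T|\le a$, then $0\le f(T)\le M\log2$. If $r=0$, all costs vanish, so assume $r\ge1$.

### 2.1 The cost of a set of categories

The category counts are negatively associated [12]. Hence $\rho(T)\le\prod_{i\in T}\rho(\{i\})$, which gives
$$f(T)\ge\sum_{i\in T}f(\{i\})\ge\sum_{i\in T}\pi_i. \tag{2}$$

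Let $s_x$ count the sets of $x$ balls that hit a given set $S$ of $t$ categories. In such a set of $x+1$ balls, the number of balls whose removal keeps $S$ hit lies between $x+1-t$ and $2(x+1-t)$. Double counting gives
$$\frac{x+1-t}{M-x}\le\frac{s_x}{s_{x+1}}\le2\,\frac{x+1-t}{M-x}\qquad(t\le x<M). \tag{3}$$

Now let $t<a$ and $i\notin S$. Condition on $S$ being hit and on $\ell<r$ specified balls of category $i$ being left. Apply (3) to the urn without these balls and one further ball of category $i$. It shows that the odds of drawing that further ball lie between $(a-t)/(r-\ell)$ and twice this number. Multiplying over $\ell$, and using a union bound in the other direction, we obtain
$$\mathbb P(i\text{ not hit}\mid S\text{ hit})\le\frac{(r)_{m_i}}{(M-t)_{m_i}},\qquad
\mathbb P(i\text{ hit}\mid S\text{ hit})\asymp\min\Big(1,\frac{m_i(a-t)}{M-t}\Big). \tag{4}$$

**Lemma 1.** *If $|T|\le\min(a,M/2)$, then $f(T)\lesssim\sum_{i\in T}f(\{i\})$.*

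*Proof.* Add the members of $T$ in decreasing order of multiplicity. If $i$ has $t\ge1$ predecessors, then $m_i\le M/(t+1)$ and $2\le t+1\le M/2$, so $M-t-m_i+1\ge M/2$. By (4), its conditional probability of not being hit is at most $\pi_i(1+2t/M)^{m_i}\le e^2\pi_i$. This bound also holds for $t=0$.

Call $i$ *heavy* if $\pi_i\le\pi_*$, where $\pi_*$ is a small constant. The heavy categories come first. Let there be $h$ of them. Each adds $O(\pi_i)$ to the cost, so we may assume $h<|T|$.

Every other category has $f(\{i\})\ge\pi_*$. By (4), it adds at most $Cf(\{i\})+\log(a/(a-t))$. The average of the last term over $h\le t<|T|$ is at most its average over $h\le t<a$, which is at most $\log(ea/(a-h))$. It therefore suffices to show that $h\le7a/8$.

Otherwise $h\ge8$, because $h<a$, and also $a<8h/7\le4M/7$. The last heavy category has $m_i\le M/h$, so $m_i\le M/8$ and $m_ia/M\le8/7$. Then $\pi_i=\prod_{\ell<m_i}(1-a/(M-\ell))\ge c$, a contradiction for small $\pi_*$. ∎

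### 2.2 Exchanging categories

Write $\oplus$ for symmetric difference. An *exchange at level $k$* from $T$ to $T'$ is a partition of $T\oplus T'$ into *blocks* with the following properties.

- Apart from at most two blocks of size one, every block consists of one member of $T$ and one member of $T'$.
- Every set obtained from $T$ by toggling some of the blocks has size between $k$ and $\min(k+2,a)$.

There are at most $k+2$ blocks. Below, $U$ denotes any set obtained by toggling blocks.

**Lemma 2.** *Take an exchange at level $k\le M/2$ and put $\tau=(f(T)+f(T'))/(k+1)$. Then, summing over its blocks,*
$$\sum_B\big[f(T\oplus B)-f(T)\big]\le f(T')-f(T)+C\min(1,\tau). \tag{5}$$

Without the last term, this would say that $f$ lies above its tangent at $T$. The proof occupies the rest of this section.

Leave each ball independently with probability $\delta$, and draw it with probability $p=1-\delta$. In this model, let $W_U$ be the number of balls left, conditional on $U$ being hit. With $u_i=1-\delta^{m_i}$,
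$$\rho(U)=\Big(\prod_{i\in U}u_i\Big)\frac{\mathbb P(W_U=r)}{\mathbb P(W_\varnothing=r)}. \tag{6}$$
The products cancel in (5). Defining $1+x_B=\mathbb P(W_{T\oplus B}=r)/\mathbb P(W_T=r)$, we must prove
$$\log\frac{\mathbb P(W_{T'}=r)}{\mathbb P(W_T=r)}\le\sum_B\log(1+x_B)+C\min(1,\tau). \tag{7}$$

### 2.3 An error of order one

For $M<200$, inequality (5) with error $C$ is trivial. Let $M\ge200$, so that $M-|U|\ge0.49M$.

Choose $p/\delta=s_a/s_{a+1}$, with $S=T$. Then
$$\mathbb P(W_T=r-1)=\mathbb P(W_T=r). \tag{8}$$
Put $a'=a+1-|T|$ and $V=Mp\delta$. By (3), and since $a'+r\asymp M$,
$$\frac{a'}r\le\frac p\delta\le\frac{2a'}r,\qquad p\asymp\frac{a'}M,\qquad\delta\asymp\frac rM,\qquad V\asymp\frac{a'r}M\gtrsim1. \tag{9}$$

**Characteristic functions.** For $|\theta|\le\pi$, write $\zeta=e^{\mathrm i\theta}$, $D=\zeta-1$ and $\gamma=\exp(-p\delta\theta^2/100)$. The categories contribute independently to $W_U$. With $m=m_i$, $q=\delta^m$ and $\lambda=mp$, category $i$ has characteristic function
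$$\alpha_i=(p+\delta\zeta)^m\quad(i\notin U),\qquad\chi_i=(\alpha_i-q\zeta^m)/u_i\quad(i\in U).$$
Conditioning changes its mean by $b_i=-q\lambda/u_i$, where
$$\max(0,1-\lambda)\le-b_i\le\min(1,m\delta). \tag{10}$$
It changes its variance by $(q\lambda/u_i)(\delta-\lambda/u_i)\le0$.

We have $|p+\delta\zeta|\le\gamma^2$. Conditioning on the position $\ell$ of the first ball drawn in the category gives
$$|\chi_i|\le\gamma^{m-1}\,\mathbb E\,e^{y(\ell-(m+1)/2)},\qquad e^y=\gamma^{-2}\le1/\delta .$$
The expectation equals $1$ at $y=0$. It is nonincreasing while $e^y\le1/\delta$, since the tilted law of $\ell$ is then nonincreasing on $\{1,\dots,m\}$. Thus $|\chi_i|\le\gamma^{m-1}$.

The characteristic function of $W_U$ is therefore bounded by $\gamma^{0.49M}$. Expanding at $\theta=0$ and using the variance bound above gives $\operatorname{Var}W_U\asymp V$. Also
$$\int_{-\pi}^\pi|\theta|^j\gamma^{M/5}\,d\theta\lesssim V^{-(j+1)/2}\qquad(0\le j\le4), \tag{11}$$
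so every point probability of $W_U$ is $O(V^{-1/2})$.

**Log-concavity.** A law $(w_x)$ on $\{0,\dots,m\}$ is *ultra-log-concave of order $m$* if $w_x/\binom mx$ is log-concave without internal zeros. Liggett [13] proved that convolution preserves this property, with the orders adding.

A binomial law reweighted by a nonnegative concave function has the property. Given that $x$ balls are left among $m$ balls that include category $i$, the probability of hitting $i$ is
$$1-(x)_{m_i}/(m)_{m_i}, \tag{12}$$
which is concave in the integer $x$. Hence $W_U$ is ultra-log-concave of order $M$. By (8), $r$ is a mode of $W_T$, and Chebyshev's inequality gives
$$\mathbb P(W_T=r)\asymp V^{-1/2}. \tag{13}$$
The left side of (7) is therefore at most $C$.

**Single blocks.** Apply (4) with $S=T\setminus B$. Here $a-|S|\asymp a'$, because this number is $a'$ unless $B$ only adds a category, in which case it is $a'-1\ge1$. For $i\in B$ we get $\mathbb P(i\text{ hit}\mid S\text{ hit})\asymp\min(1,m_ip)\asymp u_i$. By (6),
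$$1+x_B\ge c\quad\text{for every block }B. \tag{14}$$

Let $m_B$ be the number of balls in the categories of $B$. Let $\phi_B$ and $\phi_B'$ be the characteristic functions of their contributions to $W_T$ and $W_{T'}$, and let $b_B$ be the second mean minus the first.

Suppose $B$ is a pair with $m_B\le M/4$. By (10),
$$|b_B|\le\min(1,m_Bp,m_B\delta)\le\min(1,2m_Bp\delta).$$
Both variances are at most $m_Bp\delta$. Taylor's theorem, after centring at the first mean, yields
$$\phi_B'-\phi_B=b_BD\phi_B+O(m_Bp\delta\,\theta^2).$$
Multiply by the characteristic function of the other balls, which is bounded by $\gamma^{M/5}$, and invert at $r$. The term containing $D$ vanishes by (8). Then (11) and (13) give $|x_B|\lesssim m_B/M$.

At most five blocks are not pairs of this kind. Together with (14), this shows that $\sum_B\log(1+x_B)\ge-C$, which proves (7) with error $C$.

### 2.4 An error proportional to the cost

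It remains to obtain the error $C\tau$ when $\tau\le\tau_0$, for a small constant $\tau_0$.

Let $k_0$ be a large constant. If $k<k_0$ and $\tau_0\le1/(2k_0)$, a union bound gives $\rho(T\oplus B)\ge1-f(T)-f(T')\ge1/2$. Hence $f(T\oplus B)\le2(f(T)+f(T'))$, and (5) follows. Now assume $k\ge k_0$. The implied constants below remain valid when $k_0$ is increased or $\tau_0$ is decreased.

**Step 1: a finer expansion.** Direct calculation gives
$$\chi_i-\alpha_i(1+b_iD)=-\frac q{u_i}\zeta^m\big[1-(\delta+p/\zeta)^m(1+\lambda D)\big].$$
The bracket and its first derivative vanish at $\theta=0$, and its second derivative is $O(\lambda(1+\lambda)^2)$. For $m=1$ it equals $2p\delta(1-\cos\theta)$. Since $\lambda/u_i\le1+\lambda$ and $\gamma^{-m}\le e^{\lambda/10}$,
$$\chi_i=\alpha_i(1+b_iD)+O(g_i\theta^2\gamma^m),\qquad|b_i|+g_i\lesssim qe^{\lambda/4}, \tag{15}$$
where we may take $g_i=\delta^2$ if $m=1$.

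I claim that $a'\asymp a$, and that there are numbers $\omega_i\in[0,1]$, for $i\in T\cup T'$, with
$$b_i^2\lesssim\delta\omega_i,\qquad g_i^2\lesssim\delta^2\omega_i,\qquad\sum_i\omega_i\lesssim\tau k. \tag{16}$$
By (2), $\sum_{i\in T\cup T'}\pi_i\le2\tau k$. Put $\delta_0=r/M$.

*Case $\delta_0\le1/100$.* Here $a'\ge0.48M$, so $\delta\le2.1\delta_0$ by (9).

A category with $m_i>r$ is automatically hit when at most $r$ balls are left. For such categories, drop the conditioning from the definition of $W_U$, setting $\chi_i=\alpha_i$, $u_i=1$ and $b_i=g_i=\omega_i=0$. This preserves (6), (8), (13), log-concavity, and the variance and characteristic function bounds. We prove (7) for these modified variables.

For $m=m_i\le r$, take $\omega_i=\pi_i$. Then $\omega_i\ge(\delta_0/e)^m\ge(\delta/6)^m$. By (15), $|b_i|\lesssim(2\delta)^m$ and $g_i\lesssim(2\delta)^{\max(m,2)}$. Since $24\delta<1$, (16) follows.

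*Case $\delta_0>1/100$.* Now $\delta\asymp1$. Call $i$ *small* if $m_i\le r/10$. Fewer than $1000$ categories are not small. For a small category,
$$1/\pi_i=\prod_{\ell<m_i}\Big(1+\frac a{r-\ell}\Big)\le\delta_0^{-10m_i/9}\le e^{Cm_ia/M}.$$
At least $k/2$ members of $T$ are small and have $\pi_i\le8\tau$. Taking logarithms and summing over them gives $a\gtrsim k\log(1/(8\tau))$. For small $\tau_0$ we therefore have $a'\ge0.98a$, and
$$1/\delta\ge1+0.98a/r\ge\delta_0^{-0.98}.$$

Take $\omega_i=\delta^{3m_i/2}$. The first two bounds in (16) follow from (15) and $q\le e^{-\lambda}$. Small categories have $\omega_i\le\pi_i$. Each of the fewer than $1000$ others has a smaller $\omega_i$ than any small member of $T$. This proves the third bound.

In both cases, (9) now gives $V\gtrsim\delta k$ and $V\gtrsim\min(a,r)$.

For $0\le t\le1$, let $\phi_B^t=(1-t)\phi_B+t\phi_B'$. Put $\alpha_B=\prod_{i\in B}\alpha_i$ and $g_B=\sum_{i\in B}(g_i+b_i^2)$. By (15),
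$$\phi'_B-\phi_B=b_BD\alpha_B+O(g_B\theta^2\gamma^{m_B}),\qquad
|\phi_B^t-\alpha_B|\lesssim\sum_{i\in B}(|b_i|+g_i)\,|\theta|\gamma^{m_B}.$$
Combining these with (16) and Cauchy–Schwarz gives
$$\phi_B'-\phi_B=b_BD\phi_B^t+O(g_B\theta^2\gamma^{m_B}),\qquad
\sum_Bb_B^2\lesssim\tau V,\qquad\sum_Bg_B\lesssim\sqrt\tau\,V. \tag{17}$$
Inverting at $t=0$ and using (8), we get $|x_B|\lesssim g_B/V$. For small $\tau_0$ it follows that
$$\sum_B\log(1+x_B)\ge\sum_Bx_B-C\tau\ge-1. \tag{18}$$
We are done unless $\mathbb P(W_{T'}=r)\ge e^{-1}\mathbb P(W_T=r)$, so assume this.

**Step 2: interpolation.** Form a random set $U$ by toggling each block independently with probability $t$. Let $w_x(t)$ be the resulting law of $W_U$, so that block $B$ has characteristic function $\phi_B^t$. I claim that
$$w_{r-1}(t)\asymp w_r(t)\asymp V^{-1/2}\qquad(0\le t\le1). \tag{19}$$
Only the lower bounds need proof.

For $U=T$ or $T'$, the point $r$ has probability $\gtrsim V^{-1/2}$. By Chebyshev's inequality, so does some point within $O(\sqrt V)$ of the mean. By unimodality, so does every point between the two. Hence $|\mathbb EW_U-r|\lesssim\sqrt V$.

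For random $U$, the conditional mean of $W_U$ has average $(1-t)\mathbb EW_T+t\,\mathbb EW_{T'}$ and variance at most $\sum b_B^2\lesssim V$. With probability at least $1/2$ it is therefore within $O(\sqrt V)$ of $r$. Fix such a $U$, and let $x\in\{r-1,r\}$.

The zeros of $(p+\delta z)^m-(\delta z)^m$ have real part $-p/(2\delta)<0$. Thus the generating function of $W_U$ splits into linear and quadratic factors with positive coefficients. This makes $W_U$ a sum of independent variables with values in $\{0,1,2\}$.

If $V$ exceeds a large constant $V_0$, the Berry–Esseen theorem gives probability at least $c$ to each of $[x-\sqrt V,x]$ and $[x,x+\sqrt V]$. Unimodality then gives $\mathbb P(W_U=x)\gtrsim V^{-1/2}$.

If $V\le V_0$ and $k_0$ is large, the bound $V\gtrsim\delta k$ forces the case $\delta_0\le1/100$. Then $r\asymp M\delta\asymp1$. Reserving one ball in each category of $U$ to be drawn gives
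$$\mathbb P(W_U=x)\ge\binom{M-|U|}x\delta^xp^M\ge c .$$
This proves (19).

**Step 3: the second derivative.** The law with characteristic function $\phi_B^t$ is a binomial law reweighted by a nonnegative combination of constants and functions of the form (12). So $(w_x(t))$ is ultra-log-concave of order $M$, and
$$w_rw_{r-2}\le\Big(1-\frac1r\Big)\Big(1-\frac1{a+2}\Big)w_{r-1}^2\le\Big(1-\frac cV\Big)w_{r-1}^2. \tag{20}$$

Put $b=\sum_Bb_B$. Differentiate the inversion integral for $w_r(t)$, noting that each factor $\phi_B^t$ is affine in $t$. By (11) and (17),
$$w_r'=b(w_{r-1}-w_r)+O\big(\sqrt\tau\,V^{-1/2}\big),$$
$$w_r''=b^2(w_{r-2}-2w_{r-1}+w_r)+O\big(\tau V^{-1/2}+|b|\sqrt\tau\,V^{-1}\big).$$
The second error includes the omitted diagonal terms $b_B^2$. Also $|w_{r-1}-w_r|\lesssim1/V$ by (11). Using (19) and (20),
$$(\log w_r)''\le b^2\,\frac{w_rw_{r-2}-w_{r-1}^2}{w_r^2}+C\Big(\tau+\frac{|b|\sqrt\tau}{\sqrt V}\Big)
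\le-\frac{cb^2}V+C\Big(\tau+\frac{|b|\sqrt\tau}{\sqrt V}\Big)\le C'\tau .$$
Since $(\log w_r)'(0)=\sum_Bx_B$, integration gives $\log(w_r(1)/w_r(0))\le\sum_Bx_B+C\tau$. With (18), this proves (7) and Lemma 2. ∎

## 3 $N$ urns

From now on, $\rho(T)=\mathbb P(T\subseteq I)$, and $f=-\log\rho$ is the sum of the costs in the individual urns. Exchanges are defined using $a=\min_ja_j$.

We have $Z_k=\sum_{|T|=k}\rho(T)$. By (2), $P\le Z_v\le n^v\kappa^{-v}$, which proves $\kappa\le nP^{-1/v}$. Lemma 1, applied to the $k$ most likely categories, gives
$$\min_{|T|=k}f(T)\le Ck\log\kappa\qquad(k\le v). \tag{21}$$

### 3.1 Two sets of categories

An exchange at level $k\le v$ with $d$ blocks defines a *cube*, determined by $T\cap T'$ and the blocks. For a set $J$ of blocks, let $T_J$ be $T$ with those blocks toggled. The vertex $J$ represents the ordered pair $(T_J,T_{J^c})$.

Fix $\beta\in[0,1]$ and put
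$$G(J)=\beta f(T_J)+\beta f(T_{J^c}),\qquad G_*=\min_JG(J),\qquad R=G-G_* .$$
Note that $R(J)=R(J^c)$.

**Lemma 3.** *With $\Gamma=C\min(N,G_*/(k+1))$, all vertices $J,J'$ satisfy*
$$\sum_{B\in J\oplus J'}\big[R(J\oplus\{B\})-R(J)\big]\le\tfrac32R(J')-\tfrac12R(J)+\Gamma. \tag{22}$$
*The average of $R$ over the cube is at most $2\Gamma$.*

*Proof.* Sum (5) over the urns and over both members of the pair, and multiply by $\beta$. The left side of (22) is then at most
$$G(J')-G(J)+C_0\min\Big(N,\frac{G(J)+G(J')}{k+1}\Big).$$
If $k+1\ge2C_0$, substituting $G=G_*+R$ gives (22).

Otherwise $d$ is bounded. Let $J_*$ minimize $G$ and take $J'=J_*^c$. Since $G\ge0$, the same bound shows that a step towards $J'$ multiplies $G$ by at most a constant. Every vertex is reached from $J_*$ in at most $d$ such steps. Hence $\max G\lesssim G_*$, and (22) again follows.

Finally, add (22) for $J'=J_*$ and $J'=J_*^c$. The left side becomes a sum over all blocks, whose average over $J$ is zero. The right side is $2\Gamma-R(J)$. ∎

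Let $\mu=\mu_{k,\beta}$ be the probability distribution on $k$-sets proportional to $\rho^\beta$. Two $k$-sets are *adjacent* if they differ by one swap. For a family $\mathcal A$ of $k$-sets, let $\partial\mathcal A$ be the sum of $\min(\mu(U),\mu(\tilde U))$ over adjacent $U\in\mathcal A$ and $\tilde U\notin\mathcal A$.

**Lemma 4.** *If $1\le k\le v$ and $\mu(\mathcal A)\mu(\mathcal A^c)\ge\eta>0$, then $\partial\mathcal A\ge(\eta/K)^C$.*

*Proof.* Draw $T$ and $T'$ independently from $\mu$, and match $T\setminus T'$ to $T'\setminus T$ uniformly at random. This produces a cube and a vertex $J_0$ of it. Given the cube, the law $\nu$ of $J_0$ is proportional to $e^{-R}$.

By Lemma 3 and Jensen's inequality, $\sum_Je^{-R(J)}\ge2^de^{-2\Gamma}$. So $R(J_0)$ exceeds $2\Gamma+\log(8/\eta)$ with probability at most $\eta/8$. Similarly, each of $\beta f(T)$ and $\beta f(T')$ exceeds its minimum by more than $k\log n+\log(8/\eta)$ with probability at most $\eta/8$. By (21), with probability at least $\eta/2$,
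$$T\in\mathcal A,\qquad T'\notin\mathcal A,\qquad\max(\Gamma,R(J_0))\le\Lambda:=C\log(K/\eta).$$

On this event, walk from $J_0$ to $J_0^c$ by toggling the blocks in uniformly random order. By (22), after $t$ steps the expected next increment of $R$ is at most $2.5\Lambda/(d-t)$. These bounds sum to at most $2.5\Lambda$ over the first $\lceil d/2\rceil$ steps. Adding the unused part of this sum to $R$ gives a nonnegative supermartingale that starts at most at $3.5\Lambda$. Thus $R$ exceeds $14\Lambda$ on this half of the walk with probability at most $1/4$.

The same argument applies to the reversed walk. So, with overall probability at least $\eta/4$, the walk uses an edge with $R\le14\Lambda$ at both ends, along which the first member of the pair leaves $\mathcal A$.

By symmetry, the probabilities of using a given directed edge $(J,J')$, summed over all starting vertices, add up to $1$. Given the cube, the edge is therefore used with probability at most $\max\nu$. For the edges just described, $\max\nu\le e^{14\Lambda}\min(\nu(J),\nu(J'))$.

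Write such an edge as $(U,U')\to(\tilde U,\tilde U')$. Summing over cubes and edges,
$$\frac\eta4\le e^{14\Lambda}\sum\frac{\min\big(\mu(U)\mu(U'),\,\mu(\tilde U)\mu(\tilde U')\big)}{d!}.$$
The numerator is at most $\min(\mu(U),\mu(\tilde U))\,(\mu(U')+\mu(\tilde U'))$. For fixed $U$ and $\tilde U$, the map $U'\mapsto\tilde U'$ is injective, and each $U'$ occurs in at most $d!$ cubes. The sum is therefore at most $2\,\partial\mathcal A$. ∎

We also need to compare sets of different sizes.

**Lemma 5.** *If $0\le k<v$ and $Z_{k+2}\ge Z_{k+1}/(2n)$, then $Z_{k+1}\ge K^{-C}Z_k$.*

*Proof.* Take $\beta=1$. For $\ell\in\{k,k+2\}$, at least half of $Z_\ell$ comes from sets with $\rho\ge Z_\ell/(2n^\ell)$. By (21) and the hypothesis, these sets have cost $O((k+1)\log(2n\kappa))$. Pairs $(T,T')$ of such sets, of sizes $k$ and $k+2$, have total weight $\sum\rho(T)\rho(T')\ge Z_kZ_{k+2}/4$.

If $|T\setminus T'|=h$, there are $(h+2)!/2$ exchanges that take two single blocks from $T'\setminus T$ and match the rest. Divide the weight of the pair equally among them. Every resulting cube has $\Gamma\lesssim\log K$.

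Half of the vertices of such a cube are pairs of $(k+1)$-sets, and the average of $R$ over them is at most $4\Gamma$. By Jensen's inequality, their total weight is at least $e^{-4\Gamma}$ times that of the other half.

A given pair of $(k+1)$-sets lies in at most $(h+1)^2h!\le(h+2)!$ of these cubes. Hence $Z_kZ_{k+2}/4\le2K^CZ_{k+1}^2$, and the lemma follows. ∎

### 3.2 Reaching the observed intersection size

Let $\mathbb P_k$ be the law with density $\binom Xk/Z_k$ relative to $\mathbb P$. It is obtained by drawing $T$ from $\mu_{k,1}$ and then drawing the samples conditional on $T\subseteq I$. We must show that this law cannot jump over the value $v$ as $k$ increases.

**Lemma 6.** *If $k\le v$ and both $\mathbb P_k(X\le v)$ and $\mathbb P_k(X>v)$ are at least $\eta>0$, then $\mathbb P_k(X=v)\ge(\eta/K)^C$.*

*Proof.* Fix $S$ with $\rho(S)>0$. The outcomes with $S\subseteq I$ are those that leave $M_j-a_j$ balls in each urn $j$, including at most $m_{ij}-1$ from each $i\in S$. These sets of balls are the bases of a matroid, namely a direct sum of truncated partition matroids.

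Anari, Liu, Oveis Gharan and Vinzant [14] proved that every cut in the basis exchange graph of a matroid has at least as many edges as its smaller side has vertices. Here the degrees are at most $L^2$, and $X$ changes by at most one along an edge. Consequently
$$L^2\,\mathbb P(X=v,\,S\subseteq I)\ge\min\big\{\mathbb P(X\le v,\,S\subseteq I),\ \mathbb P(X>v,\,S\subseteq I)\big\}. \tag{23}$$

Let $\mathcal A$ consist of the $k$-sets with $\mathbb P(X\le v\mid T\subseteq I)\ge1/2$, and put $\mu=\mu_{k,1}$. If $\mu(\mathcal A^c)<\eta/2$, the sets in $\mathcal A$ contribute at least $\eta/2$ to $\mathbb P_k(X>v)$. Applying (23) to them gives $\mathbb P_k(X=v)\ge\eta/(2L^2)$. The case $\mu(\mathcal A)<\eta/2$ is symmetric.

Otherwise $k\ge1$ and $\mu(\mathcal A)\mu(\mathcal A^c)\ge\eta/4$. Take adjacent $T\in\mathcal A$ and $T'\notin\mathcal A$, and put $S=T\cap T'$. The right side of (23) is at least $\frac12\min(\rho(T),\rho(T'))$. Each $S$ arises from at most $n^2$ such pairs, so
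$$\frac{Z_k\,\partial\mathcal A}{2n^2L^2}\le\binom v{k-1}\mathbb P(X=v)\le vZ_k\,\mathbb P_k(X=v).$$
Lemma 4 completes the proof. ∎

*Proof of Theorem 2.* For $k\le v$, define
$$y_k=\frac{\binom vkP}{Z_k}=\mathbb E_k\bigg[\mathbf 1_{\{X\ge v\}}\binom vk\Big/\binom Xk\bigg]. \tag{24}$$
The integrand lies in $[0,1]$, and $y_k\ge\mathbb P_k(X=v)$. We need some $k$ with $y_k\ge K^{-C}$.

If $\mathbb P(X\le v)<1/2$, then $y_0>1/2$. Otherwise let $k\le v$ be largest such that $\mathbb P_k(X\le v)\ge1/2$. If $k=v$, then $\mathbb P_v(X=v)\ge1/2$.

If $k<v$, then $\mathbb P_{k+1}(X>v)>1/2$. Therefore
$$\frac{Z_{k+2}}{Z_{k+1}}=\frac{\mathbb E_{k+1}(X-k-1)}{k+2}\ge\frac1{2n}.$$
Lemma 5 now gives
$$\mathbb P_k(X>v)=\frac{Z_{k+1}}{Z_k}\,\mathbb E_{k+1}\Big[\mathbf 1_{\{X>v\}}\frac{k+1}{X-k}\Big]\ge\frac{K^{-C}}{2n},$$
and Lemma 6 applies. ∎

### 3.3 Calculating the $P$-value

*Proof of Theorem 1.* For each urn, the number of samples that hit $T$ is a coefficient in a product of factors $(1+z)^m$ and $(1+z)^m-1$. Thus $\rho(T)$ can be calculated in polynomial time. The same coefficients let us draw the samples conditional on $T\subseteq I$, one category at a time.

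To sample from $\mu=\mu_{k,\beta}$ with $0<k<n$, use the following Metropolis chain. It stays put with probability $1/2$, and otherwise proposes a uniformly random swap. Its stationary flow across an edge is
$$Q(U,\tilde U)=\frac{\min(\mu(U),\mu(\tilde U))}{2k(n-k)}.$$

Suppose the initial law has density at most $2$ relative to $\mu$. Let $h_t\in[0,2]$ be the density after $t$ steps, and put $\mathcal E(h)=\sum_{\text{edges}}Q(U,\tilde U)(h(U)-h(\tilde U))^2$. The transition operator has spectrum in $[0,1]$, so
$$\|h_t\|_{L^2(\mu)}^2-\|h_{t+1}\|_{L^2(\mu)}^2\ge\mathcal E(h_t).$$
Hence some $s<t$ has $\mathcal E(h_s)\le2/t$.

Let $\mathcal A_y=\{h_s>y\}$. The total variation distance from $\mu$ is nonincreasing in time. By Lemma 4 and Cauchy–Schwarz, at time $t$ it is at most
$$\int_0^2\mu(\mathcal A_y)\mu(\mathcal A_y^c)\,dy\le2\eta+(K/\eta)^C\int_0^2\partial\mathcal A_y\,dy\le2\eta+2n^2(K/\eta)^C\sqrt{2/t}.$$
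So $(K/\eta)^{O(1)}$ steps give distance at most $3\eta$.

Start with the uniform law $\mu_{k,0}$ and raise $\beta$ to $1$ in increments of $1/L$. Since $2^{-L}\le\rho(T)\le1$, each law has density at most $2$ relative to the next. The total variation errors add. We can therefore sample from all these laws, and from $\mathbb P_k$, in time polynomial in $K$ and the inverse of the desired error. Rounding transition probabilities to polynomially many bits has negligible effect.

Next,
$$Z_k=\binom nk\prod_{\ell=0}^{L-1}\mathbb E_{\mu_{k,\ell/L}}\big[\rho(T)^{1/L}\big].$$
Each integrand lies in $[1/2,1]$, so polynomially many samples estimate $Z_k$ to relative error $\varepsilon/10$.

Finally, use (24) to estimate each $y_k$ to additive error $\varepsilon K^{-C}/10$, with $C$ as in Theorem 2. Select the $k$ with the largest estimate. By Theorem 2, this estimate has relative error at most $\varepsilon/8$. Return $\hat Z_k\hat y_k/\binom vk$. By Hoeffding's inequality, $(K/\varepsilon)^{O(1)}$ samples make all the estimates accurate simultaneously with probability at least $3/4$. ∎

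## 4 Duplicates in many urns

Consider 3-CNF formulas with $s$ clauses. For some $c>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $cs$ clauses [15]. Randomized Gap-ETH [16, 17] asserts that, for some $c>0$, no randomized algorithm makes this distinction in time $O(2^{cs})$. By the linear-size reduction of [18], we may assume in both statements that each variable occurs a bounded number of times.

*Proof of Theorem 3.* The reduction has three stages. We may assume that $s$ is large.

**Equations.** Give each clause with $\ell\le3$ literals $\ell-1$ new slack variables. Then double the number of variables by adding unused ones. Let $v\asymp s$ be the resulting number, and take the $n=2v$ literals as categories. Impose the following equations on a set $T$ of $v$ categories.

- For each original variable, $T$ contains exactly one of its two literals.
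- For each clause, $T$ contains exactly $\ell$ categories among its $\ell$ literals and its $\ell-1$ positive slack literals.

In the satisfiable case, some $T$ solves every equation. In the other case, every $T$ violates at least $cs$ equations. Indeed, the variables whose equations hold define a partial assignment. This satisfies every clause whose own equation and whose variables' equations hold, and occurrences are bounded.

**Tests.** Colour the equations with boundedly many colours, so that equations of one colour involve disjoint sets of categories. Choose a random colour, retain each of its equations with probability $1/2$, and add up those retained. The result is a *test* of the form $|T\cap A|=t$. The unused variables ensure that $t\le|A|\le v$, so each test has a solution of size $v$.

In the unsatisfiable case, fix $T$. Some colour contains at least $cs$ violated equations. A random subsum of that many nonzero integers takes any given value with probability $O(s^{-1/2})$ [19]. Hence, with probability at least $c$,
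$$\big||T\cap A|-t\big|\ge c\sqrt v. \tag{25}$$
Take $C_1v$ independent tests. For large $C_1$, Chernoff's inequality and a union bound over the at most $4^v$ sets show that, with probability at least $0.99$, every $T$ satisfies (25) for at least $cC_1v$ tests. Here $c$ does not depend on $C_1$.

**Urns.** Each test supplies one urn for $(A,t)$ and one for $(A^c,v-t)$, so $N=2C_1v$. In the urn for $(A,t)$, the categories in $A$ have one ball and the others have two. Let $M$ be its number of balls.

Apply (6) with $p=\delta=1/2$ and $x=|T\cap A|$. The probability of hitting $T$ is
$$\Big(\frac12\Big)^x\Big(\frac34\Big)^{v-x}\frac{\mathbb P(W_T=r)}{\mathbb P(W_\varnothing=r)}. \tag{26}$$
Here $W_T$ is a sum of $M-2v+x$ Bernoulli variables of mean $1/2$ and $v-x$ of mean $2/3$, all independent. Its mean is $M/2-v/3-x/6$. Its variance $\sigma^2\asymp v$ is affine in $x$ with bounded slope.

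Let $r$ be a nearest integer to the mean at $x=t$, and draw $M-r$ balls. Then $M-r\ge M/2\ge v$, so (1) holds and $\kappa\le2^N$. Also $L=O(s^2)$.

The point probabilities of a sum of independent Bernoulli variables differ from the corresponding normal density by $O(\sigma^{-2})$ [20]. Hence the ratio of $\mathbb P(W_T=r)$ to its value at $x=t$ is at most $1+o(1)$, uniformly in $x$, and is at most $1-c$ under (25). To see this, note that the two variances are asymptotically equal when $|x-t|\le v^{2/3}$, and that the ratio is $o(1)$ otherwise.

Over the two urns of a test, the prefactors in (26) multiply to $(3/8)^v$, whatever $T$ is. Let $w$ be the product of (26) over all urns, each evaluated at its own target. This number can be calculated in polynomial time.

In the satisfiable case, $P\ge w$. In the unsatisfiable case, with probability at least $0.99$ over the tests,
$$P\le\sum_{|T|=v}\rho(T)\le4^v(1+o(1))^N(1-c)^{cN}w\le w/8,$$
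provided $C_1$ is large. An estimate within a factor $2$ separates the cases. Since $N=O(s)$ and $\kappa\le2^N$, this proves parts 1 and 2.

For part 3, fix $\eta>0$. Append urns with one ball per category, from which every ball is drawn, until $L\asymp2^{\eta s}$. Neither $P$ nor $\kappa$ changes, and $\kappa\le L^{C/\eta}\le L^{F(L)}$ for large $s$. A polynomial-time algorithm would separate the cases in time $2^{O(\eta s)}$. For small $\eta$ this contradicts the hypothesis. ∎

## 5 A related problem: depletion

The bound $2^{O(N)}L^{O(1)}$ is special to the enrichment tail. Take $N$ identical urns with multiplicities $m_1,\dots,m_n$, and leave $r$ balls in each. The intersection is empty exactly when each category is left entirely in some urn. Thus $\mathbb P(X\le0)>0$ if and only if items of sizes $m_1,\dots,m_n$ can be packed into $N$ bins of capacity $r$.

Bin packing with sizes written in unary is W[1]-hard when parameterized by the number of bins [21]. A relative approximation distinguishes zero from positive values. Consequently, general depletion $P$-values cannot be approximated to relative error in time $F(N)L^{O(1)}$, for any computable $F$, unless every problem in W[1] has a randomized fixed-parameter algorithm.

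## Summary

For urns with arbitrary multiplicities, each holding at least twice as many balls as the observed intersection size, the results are:

1. A factorial moment gives the enrichment $P$-value within a factor polynomial in $K=L\min(\kappa,2^N)$.
2. A randomized algorithm achieves relative error $\varepsilon$ in time polynomial in $K/\varepsilon$.
3. Under randomized Gap-ETH, the dependence on $\kappa$ and $2^N$ is optimal up to the exponent, already for duplicates.

The number of urns can be unbounded because each urn departs from convexity by at most a constant times its cost per category. I have not optimized the exponents, and the proof does not by itself give a practical implementation. Finding a deterministic algorithm with the same guarantees remains open.
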